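# The Isometric Embedding Dimension of Ultrametric Tree Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rooted equidistant trees on $n$ leaves form a polyhedral space of dimension $n-1$, usually realized by $\binom n2$ pairwise distances. We ask how many Euclidean coordinates are needed to realize this space without deforming any of its cells. We prove that the answer has order $n\log n$, whether or not the realization is required to be injective. The upper bound is an explicit embedding that preserves the intrinsic metric, and hence every generalized Fréchet mean. The lower bound rests on a stability estimate of Erdős–Ko–Rado type for orthogonal projections. For the Billera–Holmes–Vogtmann space, the same estimate determines the least dimension of an isometric immersion asymptotically to within a factor $1/\ln 2$. For both spaces, distortion $1+O((\log n)^{-1/2})$ saves at most a constant factor.

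## 1. Introduction

An ultrametric on $[n]=\{1,\dots,n\}$ is a vector $d\in\mathbb R^N_{\ge0}$, where $N=\binom n2$, such that $d_{ij}\le\max\{d_{ik},d_{jk}\}$ for all distinct $i,j,k$. The set $\mathcal T_n$ of ultrametrics is a union of convex cones, called cells, with one cell for each rooted tree topology. Aveni, Bladt and Mukherjee (2024) give $\mathcal T_n$ the path metric $\rho$ induced by the Euclidean metric on the cells. They use it as a sample space for the $\phi$-means
$$\mathfrak m^\phi_\mu=\operatorname*{arg\,min}_x\int\phi(\rho(x,y))\,\mu(\mathrm dy).$$

To display their data, these authors map the projectivized four-leaf space $\widetilde{\mathcal T}_4$ into $\mathbb R^3$ isometrically on every cell. They lift this map to an isometric immersion of $\mathcal T_4\subset\mathbb R^6$ in $\mathbb R^4$. Thus tree space can be folded along its lower-dimensional strata so that two of the six dimensions disappear. The folding is found by solving six equations that are particular to four leaves.

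We ask how far such folding can go when $n$ is large. The evident bounds are the dimension $n-1$ of a cell and the ambient dimension $\binom n2$. Linear projections save nothing (Proposition 3.4). We put the same question for the space $\mathcal B_n$ of Billera, Holmes and Vogtmann (2001), whose standard realization has $2^n-n-2$ coordinates.

Theorem 3.1 shows that neither evident bound has the right order. There is an injective, cellwise isometric map of $\mathcal T_n$ into dimension at most $7.4\,n\ln n$, and every cellwise isometric map needs dimension at least $(\frac12-o(1))\,n\ln n$. Theorem 3.2 places the least dimension of an isometric immersion of $\mathcal B_n$ between $(1-o(1))\,n\ln n$ and $n\log_2n$. Theorem 3.3 shows that the order $n\log n$ persists under small distortion. For $\mathcal B_n$ it determines the trade-off between distortion and dimension up to a factor of order $\log\log n$.

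Both exact lower bounds follow from one abstract result, Lemma 4.3. An immersion assigns a subspace to each set of leaves, and disjoint sets receive orthogonal subspaces. We show that the directions spanned by a small random set can be attributed, almost entirely, to its individual leaves. When a leaf joins a cluster, however, the tree metric forces a fixed share of the displacement to lie outside the directions of that leaf. Hence the number of directions per leaf grows by a constant each time the cluster size doubles.

Section 2 reduces the problem to a system of inner-product equations, and Section 3 states the results. Section 4 contains the construction, the abstract lemma and the verification of its hypotheses. Section 5 treats distortion, and Section 6 lists what remains open.

### 1.1. Literature Review

The polyhedral structure of $\mathcal T_n$ is described by Ardila and Klivans (2006), and other metrics on ultrametric trees are compared by Gavryushkin and Drummond (2016). For the metric $\rho$, the only earlier reduction of dimension known to us is the four-leaf computation recalled above.

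General theorems on polyhedra address different questions. If cells may be subdivided and creased, a compact $k$-dimensional Euclidean polyhedron has a length-preserving map into $\mathbb R^k$ (Zalgaller, 1958; Krat, 2004). Without subdivision, Minemyer (2017) obtains isometric embeddings into spaces of indefinite signature. His dimension is governed by the largest vertex degree, which is exponential in $n$ for tree space.

The closest earlier work is by Gaster, Greene and Vlamis (2018), who studied colourings of curves on surfaces. They proved that the compatibility graph of the splits of an $n$-set has fractional chromatic number $(1+o(1))\,n\ln n$ and chromatic number at most $(1+o(1))\,n\log_2n$. Their colouring gives the upper bound for $\mathcal B_n$ directly. Our construction for $\mathcal T_n$ borrows their idea of selecting a leaf whose rank depends on the size of the cluster, but it must also reproduce non-zero inner products. Their lower bound concerns colourings, and so covers only immersions of $\mathcal B_n$ that send rays to coordinate axes. Ours covers all immersions, with the same leading constant.

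Our proof starts from the spectral approach to intersecting families of Lovász (1979) and Friedgut (2008). Lemma 4.5 is a projection-valued counterpart of the approximation of such families by stars (Dinur and Friedgut, 2009). Matrix-valued Fourier expansions are also used by Ellis, Filmus and Friedgut (2026), to bound projection packings of Kneser graphs.

## 2. Isometric Immersions of Tree Spaces

Throughout, $n\ge3$. A *cluster* is a set $A\subseteq[n]$ with $|A|\ge2$, and it is *proper* if $A\ne[n]$. Two clusters are *compatible* if they are disjoint or one contains the other. A family of pairwise compatible clusters is *laminar*. Let $e_A\in\mathbb R^N$ be the indicator of the pairs contained in $A$.

For a laminar family $\mathcal F$ containing $[n]$, the corresponding cell of $\mathcal T_n$ is
$$\sigma_{\mathcal F}=\Big\{d=\sum_{A\in\mathcal F}c_Ae_A:\ d\ge0,\ \ c_A\le0\text{ for }A\ne[n]\Big\}.$$
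The coefficients depend only on $d$. Indeed, $c_{[n]}$ is the diameter of $d$, the proper clusters with $c_A\neq0$ are those that are closed balls of $d$, and $-c_A$ is the increase in diameter from $A$ to the next larger ball. The projectivized space is $\widetilde{\mathcal T}_n=\{d\in\mathcal T_n:\sum d_{ij}=1\}$.

The space $\mathcal B_n$ consists of the non-negative vectors $(c_A)$, indexed by proper clusters, whose support is laminar. Its cells are Euclidean orthants.

**Definition 2.1.** Let $\mathcal X$ be one of these spaces. A map $I:\mathcal X\to\mathbb R^D$ is an *isometric immersion* if it preserves the Euclidean distance between any two points of the same cell. It is an *isometric embedding* if it is also injective. The least possible values of $D$ are denoted by $D_{\rm imm}(\mathcal X)$ and $D_{\rm emb}(\mathcal X)$.

**Lemma 2.2.** *Up to translation, the isometric immersions of $\mathcal T_n$ are the maps $I=\sum_Ac_Ax_A$ whose vectors $x_A\in\mathbb R^D$ satisfy*
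$$\langle x_A,x_B\rangle=\binom{|A\cap B|}2\quad\text{for all compatible clusters }A,B.\tag{1}$$
*Those of $\mathcal B_n$ are the maps of the same form with*
$$\langle x_A,x_B\rangle=\mathbf 1_{A=B}\quad\text{for all compatible proper clusters }A,B.\tag{2}$$

*Proof.* Translate so that $I(0)=0$. On each cell, $I$ then preserves inner products, so it extends to a linear isometry of the span of that cell. For $\mathcal T_n$, this extension sends $e_A$ to $x_A:=I(e_{[n]})-I(e_{[n]}-e_A)$, which does not depend on the cell. Since $\langle e_A,e_B\rangle=\binom{|A\cap B|}{2}$, we obtain (1). For $\mathcal B_n$, let $x_A$ be the image of the coordinate vector of $A$. The converse follows by expanding squared norms. ∎

We put $x_A=0$ for all sets $A$ to which no vector has been assigned.

Applied to $\widetilde{\mathcal T}_n$, the same argument gives vectors $u_A$ with $\langle u_A,u_B\rangle=\binom{|A\cap B|}2-\binom{|A|}2\binom{|B|}2/N$ for compatible $A,B$. We pass from $(x_A)$ to $(u_A)$ by projecting onto $x_{[n]}^\perp$, and back by appending the coordinate $\binom{|A|}2/\sqrt N$. Hence
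$$D_{\rm imm}(\widetilde{\mathcal T}_n)=D_{\rm imm}(\mathcal T_n)-1.\tag{3}$$

*Remark 1.* Aveni, Bladt and Mukherjee (2024) describe cells through the rays $e_{[n]}$ and $e_{[n]}-e_A$. These rays can generate a smaller cone than $\sigma_{\mathcal F}$; for example, they miss $e_{1234}-e_{12}-e_{34}$. The two cones have the same span, so both conventions lead to (1).

## 3. Main Results

We first state the result for ultrametric trees. In Theorems 3.1 and 3.2, the upper bounds hold for every $n\ge3$ and $o(1)$ refers to $n\to\infty$.

**Theorem 3.1.** *The space $\mathcal T_n$ satisfies*
$$\big(\tfrac12-o(1)\big)\,n\ln n\le D_{\rm imm}(\mathcal T_n)\le2n\log_{3/2}n,\qquad D_{\rm emb}(\mathcal T_n)\le3n\log_{3/2}n.$$
*In particular, both dimensions are $\Theta(n\log n)$.*

The cells of an embedded copy $I(\mathcal T_n)$ are congruent to those of $\mathcal T_n$ and meet in the same way. Thus $I$ is an isometry for the path metrics, and $\mathfrak m^\phi_{I_*\mu}=I(\mathfrak m^\phi_\mu)$ for every law $\mu$ and every loss $\phi$. For $n=1000$, our embedding uses $49{,}000$ coordinates in place of $499{,}500$.

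**Theorem 3.2.** *The space $\mathcal B_n$ satisfies*
$$(1-o(1))\,n\ln n\le D_{\rm imm}(\mathcal B_n)\le n\log_2n,\qquad D_{\rm emb}(\mathcal B_n)\le2n\log_2n.$$

To measure stability, call a map an *$\varepsilon$-immersion* if it is linear on each cell and multiplies squared distances within each cell by factors in $[1-\varepsilon,1+\varepsilon]$. Let $D_\varepsilon(\mathcal X)$ be the least dimension admitting such a map.

**Theorem 3.3.** *There are absolute constants $c,C,n_0>0$ such that, for $n\ge n_0$, $0<\varepsilon\le\frac14$ and $\mathcal X\in\{\mathcal T_n,\mathcal B_n\}$,*
$$D_\varepsilon(\mathcal X)\ge c\,n\min\{\ln n,\ \varepsilon^{-2}\},\qquad D_\varepsilon(\mathcal B_n)\le C\,n\min\{\ln n,\ \varepsilon^{-2}\ln\ln n\}.$$

Two elementary facts complement these theorems. The first shows that any saving requires folding.

**Proposition 3.4.** *If a linear map $T:\mathbb R^N\to\mathbb R^D$ restricts to an isometric immersion of $\mathcal T_n$, then $D\ge N$.*

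*Proof.* Put $\omega(u,v)=\langle Tu,Tv\rangle-\langle u,v\rangle$. By (1), $\omega(e_{ij},e_{kl})=0$ when the two pairs are equal or disjoint. The equation $\omega(e_{ij},e_{ijk})=0$ gives $\omega(e_{ij},e_{ik})+\omega(e_{ij},e_{jk})=0$. The three such equations for a triple force all three cross terms to vanish. Hence $\omega=0$ and $T$ is injective. ∎

The second shows that three-dimensional pictures stop at four leaves.

**Proposition 3.5.** *We have $D_{\rm imm}(\widetilde{\mathcal T}_4)=3$. For $n\ge5$, the space $\widetilde{\mathcal T}_n$ has no isometric immersion in $\mathbb R^3$.*

*Proof.* An immersion of $\widetilde{\mathcal T}_4$ in $\mathbb R^3$ is given by Aveni, Bladt and Mukherjee (2024, Supplementary Section F). Consecutive vectors in $u_{12},u_{123},u_{13},u_{134},u_{34}$ make an angle $\alpha$ with $\cos\alpha=1/\sqrt5$. In a plane, the cosine of the angle between $u_{12}$ and $u_{34}$ would therefore be $1$, $\cos2\alpha=-3/5$ or $\cos4\alpha=-7/25$. The required value is $-1/5$, so dimension two is impossible.

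In a solution of (1) for $n+1$ leaves, the vectors $x_A$ with $A\subseteq[n]$ are orthogonal to $x_{[n+1]}-x_{[n]}\ne0$. Thus $D_{\rm imm}(\mathcal T_n)$ is strictly increasing in $n$, and (3) finishes the proof. ∎

*Remark 2.* The cell structure alone does not force the logarithm. On each maximal cell, the map $d\mapsto(\min_{q<p}d_{qp})_{p=2}^n$ of Sibson (1973) lists the $n-1$ node heights in a fixed order. It is therefore an isometric immersion in $\mathbb R^{n-1}$ for the metric in which these heights are orthonormal coordinates. Up to scale, that metric is the $t$-space of Gavryushkin and Drummond (2016).

## 4. Construction and Proofs of Theorems 3.1 and 3.2

We first construct the embeddings. We then prove a dimension bound for families of projections, and finally check its hypotheses for the two tree spaces.

### 4.1. The Embeddings

We write $\binom{|A|}2$ as a weighted sum of $O(\log n)$ terms, and represent each term by an initial segment of $A$. The segments have non-integer lengths, and a second group of coordinates corrects for this.

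Let $\operatorname{clip}(u)=\min\{\max\{u,0\},1\}$. Put $m_0=1$ and $m_k=(3/2)^{k+1/2}$ for $k\ge1$. The latter numbers are irrational, and $m_1<2$. Let $\ell$ be the largest index with $m_\ell<n$, so that $\ell\le\log_{3/2}n-\frac12$. For $0\le k\le\ell$, define
$$w_k=\frac{m_{k+1}-m_k}2,\qquad h_k(a)=a\operatorname{clip}\Big(\frac{a-m_k}{m_{k+1}-m_k}\Big).$$
Telescoping gives
$$\sum_{k=0}^\ell w_kh_k(a)=\binom a2\qquad(2\le a\le n).\tag{4}$$
For $k\ge1$ and $m_k<a<m_{k+1}$ we have $h_k(a)=2a^2/m_k-2a$. On this interval $h_k'\ge2$, and $h_k$ takes irrational values at the integers.

The *level* of a cluster $A$ is the index $k(A)\in\{1,\dots,\ell\}$ with $m_{k(A)}<|A|<m_{k(A)+1}$. Let $r_A(p)=|\{q\in A:q\le p\}|$, and define $f_A^k\in\mathbb R^n$ by
$$f_A^k(p)=\mathbf 1_{p\in A}\operatorname{clip}\big(h_k(|A|)-r_A(p)+1\big).$$
The entries of $f_A^k$ sum to $h_k(|A|)$. The vector equals $\mathbf 1_A$ for $k<k(A)$ and vanishes for $k>k(A)$. For $k=k(A)$, exactly one entry lies strictly between $0$ and $1$. Denote its value by $\theta_A$ and its position by $p(A)$. The *colour* of $A$ is the pair $(k(A),p(A))$.

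**Lemma 4.1.** *If $A\subsetneq B$ and $f_A^k(p)>0$, then $f_B^k(p)=1$. Distinct compatible clusters have different colours.*

*Proof.* The hypothesis gives $k\le k(A)\le k(B)$, and the first claim is clear if $k<k(B)$. Otherwise both clusters have level $k$. With $a=|A|$ and $b=|B|$,
$$r_B(p)\le r_A(p)+b-a<h_k(a)+1+(b-a)\le h_k(a)+2(b-a)\le h_k(b),$$
so $f_B^k(p)=1$.

Taking $k=k(A)$ and $p=p(A)$ shows that $B$ does not have the colour of $A$. Disjoint clusters have different colours because $p(A)\in A$. ∎

**Proposition 4.2.** *The space $\mathcal T_n$ has an isometric immersion in dimension $n(1+2\ell)$ and an isometric embedding in dimension $n(1+3\ell)$.*

*Proof.* Let $s\in\{1,2\}$, and take an orthogonal sum of $n\ell$ copies of $\mathbb R^s$, one for each colour. For each cluster $A$, choose a unit vector $z_A$ in the copy belonging to its colour. Set
$$x_A=\Big(\sqrt{w_0}\,f_A^0,\ \dots,\ \sqrt{w_\ell}\,f_A^\ell,\ \sqrt{w_{k(A)}\theta_A(1-\theta_A)}\;z_A\Big)\in\mathbb R^{n(\ell+1)+sn\ell}.$$

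We check (1). By Lemma 4.1, $z_A\perp z_B$ for distinct compatible clusters. If $A$ and $B$ are disjoint, then so are the supports of $f_A^k$ and $f_B^k$, and $\langle x_A,x_B\rangle=0$. If $A\subsetneq B$, Lemma 4.1 gives $\langle f_A^k,f_B^k\rangle=h_k(|A|)$, and (4) applies. Finally,
$$|f_A^k|^2=h_k(|A|)-\mathbf 1_{k=k(A)}\,\theta_A(1-\theta_A).$$
The last block of $x_A$ restores the missing amount, so $|x_A|^2=\binom{|A|}2$.

For $s=2$, choose the vectors $z_A$ pairwise non-parallel. For any $d\in\mathcal T_n$, at most one cluster of each colour has $c_A\ne0$. The component of $I(d)$ in the plane of a given colour therefore vanishes if there is no such cluster. Otherwise it is a non-zero multiple of $z_A$, which identifies both $A$ and $c_A$. Hence $I(d)$ determines $d$. ∎

For $\mathcal B_n$ we use the colouring of Gaster, Greene and Vlamis (2018, Theorem 2.5). If $2^k\le|A|<2^{k+1}$, give $A$ the colour $(k,p)$, where $p\in A$ has $r_A(p)=2^{k+1}-|A|$. Clusters of the same colour intersect. They cannot satisfy $A\subsetneq B$, since their common colour would give $r_B(p)<r_A(p)$. There are at most $n\log_2n$ colours. Choosing $z_A$ as above and putting $x_A=z_A$ solves (2), and the map is injective when $s=2$.

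### 4.2. An Abstract Dimension Bound

We write $\preceq$ for the positive semidefinite order, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

Let $(P_Y)_{Y\subseteq[n]}$ be orthogonal projections on $\mathbb R^D$. For $t\in(0,\frac14]$, let the random set $Y$ contain each leaf independently with probability $t$. Define
$$Q_p(Y)=P_{Y\cup\{p\}}-P_{Y\setminus\{p\}},\qquad G_p=\mathbb E\,Q_p(Y),\qquad K=t^{-1}\,\mathbb E\,P_Y.$$
The matrices $G_p$ and $K$ depend on $t$.

**Lemma 4.3 (Dimension bound).** *Let $0<t_0<t_1\le\frac14$ and $\beta\ge0$. Assume:*

- *(H1) (Monotonicity.) $P_Y\preceq P_{Y'}$ whenever $Y\subseteq Y'$.*
- *(H2) (Orthogonality.) $P_YP_{Y'}=0$ whenever $Y\cap Y'=\emptyset$.*
- *(H3) (Delocalization.) For every $t\in[t_0,t_1]$ and all matrices $F_1,\dots,F_n\succeq0$ with $\sum_pF_p\preceq\mathrm{Id}$,*
$$\sum_p\operatorname{tr}\big((\mathrm{Id}-F_p)G_p\big)\ge\beta.$$

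*Then*
$$D\ge\frac{\beta\,\ln(t_1/t_0)}{\big(1+36\,t_1^{1/6}\big)^2}.$$

The proof needs two estimates, which use only (H1) and (H2). By (H1), each $Q_p(Y)$ is an orthogonal projection, so $0\preceq G_p\preceq\mathrm{Id}$. Put $\kappa(t)=\operatorname{tr}K$ and $\gamma=\sum_p\operatorname{tr}G_p$. The Margulis–Russo formula $\frac{\mathrm d}{\mathrm dt}\mathbb EP_Y=\sum_pG_p$, obtained by differentiating in each leaf's inclusion probability, gives
$$\gamma=\kappa+t\kappa'.\tag{5}$$

**Lemma 4.4.** *Under (H1) and (H2), for $0<t\le\frac14$,*
$$K\preceq\mathrm{Id},\qquad\Big\|K^2-\sum_pG_p^2\Big\|\le2t,\qquad\|(K-G_p)G_p\|_F^2\le2t\operatorname{tr}G_p.$$

*Proof.* The functions
$$\chi_S(Y)=\prod_{p\in S}\frac{\mathbf 1_{p\in Y}-t}{\sqrt{t(1-t)}},\qquad S\subseteq[n],$$
form an orthonormal basis for the law of $Y$. For a function $U$ with values in the symmetric matrices, let $\widehat U(S)=\mathbb E[U_Y\chi_S(Y)]$. Parseval's identity reads $\sum_S\widehat U(S)^2=\mathbb EU_Y^2$. Put $\tau=t/(1-t)$, and note that $\tau^2\le2t^2$.

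Couple two disjoint copies $Y,Y'$ by placing each leaf independently in $Y$, in $Y'$ or in neither, with probabilities $t$, $t$ and $1-2t$. Then $\mathbb E[\chi_S(Y)\chi_{S'}(Y')]=\mathbf 1_{S=S'}(-\tau)^{|S|}$. Consequently, if $U_YW_{Y'}=0$ for all disjoint $Y,Y'$, then
$$\sum_S(-\tau)^{|S|}\,\widehat U(S)\widehat W(S)=0.\tag{6}$$

First take $U=W=P$, and write $M=tK=\widehat P(\emptyset)$. Parseval's identity gives $\sum_S\widehat P(S)^2=M$. Since $(-\tau)^j\ge-\tau$ for $j\ge1$, equation (6) yields $M^2\preceq\tau(M-M^2)$. Every eigenvalue of $M$ is thus at most $\tau/(1+\tau)=t$. This is the first claim.

Next, $\widehat P(\{p\})=\sqrt{t(1-t)}\,G_p$, so the same instance of (6) becomes
$$t^2\Big(K^2-\sum_pG_p^2\Big)=-\sum_{|S|\ge2}(-\tau)^{|S|}\widehat P(S)^2.$$
The right side lies between $-\tau^2M$ and $\tau^2M$, and so has norm at most $2t^3$. This is the second claim.

Finally, take $U_Y=Q_p(Y)$ and $W_Y=P_{Y\setminus\{p\}}$. If $Y$ and $Y'$ are disjoint, so are $Y\cup\{p\}$ and $Y'\setminus\{p\}$. Hence (6) applies. Since $\mathbb EW_Y=t(K-G_p)$,
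$$tG_p(K-G_p)=-\sum_{S\ne\emptyset}(-\tau)^{|S|}\widehat U(S)\widehat W(S).$$
View the sum as a block row times a block column. The row $\big((-\tau)^{|S|}\widehat U(S)\big)_{S\neq\emptyset}$ has squared Frobenius norm at most $\tau^2\,\mathbb E\operatorname{tr}U_Y^2=\tau^2\operatorname{tr}G_p$. The column $\big(\widehat W(S)\big)_{S\neq\emptyset}$ has squared operator norm at most $\|\mathbb EW_Y^2\|\le\|M\|\le t$. Thus $\|tG_p(K-G_p)\|_F^2\le 2t^3\operatorname{tr}G_p$, and transposing gives the third claim. ∎

The next lemma attributes directions to individual leaves. Its matrices $F_p$ are a regularized form of the "pretty good measurement" of Hausladen and Wootters (1994).

**Lemma 4.5.** *Assume (H1) and (H2). Let $0<t\le\frac14$ and $\eta=t^{1/6}$. There are matrices $F_p\succeq0$ with $\sum_pF_p\preceq\mathrm{Id}$ such that*
$$\sum_p\operatorname{tr}\big((\mathrm{Id}-F_p)G_p\big)\le(1+2\eta)\,t\kappa'(t)+6\eta D.$$

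*Proof.* We identify scalars with multiples of $\mathrm{Id}$. Put $R=(K+\eta)^{-1}$ and $F_p=RG_p^2R$. Since $2t\le\eta^2$, Lemma 4.4 gives
$$R(K^2-\eta^2)R\preceq\sum_pF_p\preceq R(K^2+\eta^2)R\preceq\mathrm{Id}.$$
For $\lambda\ge0$ we have $\lambda(\lambda-\eta)/(\lambda+\eta)\ge\lambda-2\eta$. The left inequality therefore implies
$$\sum_p\operatorname{tr}(F_pK)\ge\kappa-2\eta D.\tag{7}$$

We now replace $K$ by $G_p$ in (7). Let $Z_p=(K-G_p)G_p$. The identity $(K+\eta)G_p=G_p(G_p+\eta)+Z_p$ gives
$$RG_p=(G_p-RZ_p)(G_p+\eta)^{-1}.$$
Multiply on the left by $K-G_p$ and use $\mathrm{Id}-(K-G_p)R=(G_p+\eta)R$. This yields
$$(K-G_p)RG_p=(G_p+\eta)\,R\,Z_p\,(G_p+\eta)^{-1}.$$
The Frobenius norm of this matrix is at most $2\eta^{-2}\|Z_p\|_F$. Moreover, $\sum_p\|Z_p\|_F^2\le2t\gamma$ by Lemma 4.4, and $\sum_p\|G_pR\|_F^2=\sum_p\operatorname{tr}F_p\le D$. By Cauchy–Schwarz,
$$\sum_p\operatorname{tr}\big(F_p(K-G_p)\big)=\sum_p\operatorname{tr}\big(G_pR\,(K-G_p)RG_p\big)\le2\eta^{-2}\sqrt{2t\gamma D}\le2\eta(\gamma+D).$$
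Together with (7), this gives
$$\sum_p\operatorname{tr}\big((\mathrm{Id}-F_p)G_p\big)\le\gamma-\kappa+2\eta\gamma+4\eta D.$$
Substitute (5) and use $\kappa\le D$. ∎

*Proof of Lemma 4.3.* Put $\eta_1=t_1^{1/6}$. By (H3) and Lemma 4.5,
$$\kappa'(t)\ge\frac{\beta}{(1+2\eta_1)\,t}-6Dt^{-5/6}\qquad(t_0\le t\le t_1).$$
Since $0\le\kappa\le D$, integration gives $D\ge\beta\ln(t_1/t_0)/(1+2\eta_1)-36\eta_1D$. The claim follows on rearranging. ∎

### 4.3. Verifying the Hypotheses

Given a solution of (1) or (2), let $P_Y$ be the orthogonal projection onto $\operatorname{span}\{x_A:A\subseteq Y\}$. Then (H1) is clear, and (H2) holds because disjoint clusters have orthogonal vectors.

We take $n$ large, $t_0=(\ln n)/n$ and $t_1=1/\ln n$. Lemma 4.3 then gives
$$D\ge(1-o(1))\,\beta\ln n.\tag{8}$$
It remains to find $\beta$. Fix $t\in[t_0,t_1]$ and matrices $F_p$ as in (H3). The quantity $\operatorname{tr}((\mathrm{Id}-F_p)Q_p(Y))$ is always non-negative. If $y\ne0$ lies in the range of $Q_p(Y)$, then $Q_p(Y)\succeq yy^\top/|y|^2$, and so
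$$\operatorname{tr}\big((\mathrm{Id}-F_p)Q_p(Y)\big)\ge1-\frac{\langle y,F_py\rangle}{|y|^2}.\tag{9}$$

*Proof of Theorem 3.1.* The upper bounds follow from Proposition 4.2 and $\ell\le\log_{3/2}n-\frac12$.

For the lower bound, put $y_p=x_{Y\cup\{p\}}-x_{Y\setminus\{p\}}$. By (1), $y_p$ is orthogonal to every $x_A$ with $A\subseteq Y\setminus\{p\}$. It therefore lies in the range of $Q_p(Y)$. Also by (1), $|y_p|^2=|Y\setminus\{p\}|$, which is binomial with mean $b=(n-1)t$.

Given $Y\setminus\{p\}$, the vector $F_p^{1/2}x_Y$ takes two values, which differ by $F_p^{1/2}y_p$. Its conditional variance is $t(1-t)\langle y_p,F_py_p\rangle$, and this is at most its conditional second moment. Summing over $p$,
$$t(1-t)\sum_p\mathbb E\langle y_p,F_py_p\rangle\le\sum_p\mathbb E\langle x_Y,F_px_Y\rangle\le\mathbb E|x_Y|^2=\binom n2t^2=\frac{ntb}2.$$

Let $\delta=(\ln n)^{-1/4}$, and apply (9) on the event $|y_p|^2\ge(1-\delta)b$. By Chebyshev's inequality, this event has probability at least $1-1/(\delta^2b)$. Hence
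$$\sum_p\operatorname{tr}\big((\mathrm{Id}-F_p)G_p\big)\ge n\Big(1-\frac1{\delta^2b}-\frac1{2(1-t)(1-\delta)}\Big)=\Big(\frac12-o(1)\Big)n,$$
uniformly in $t\in[t_0,t_1]$. Thus (H3) holds with $\beta=(\frac12-o(1))n$, and (8) applies. ∎

*Proof of Theorem 3.2.* The upper bounds were obtained at the end of Section 4.1.

For the lower bound, put $y_p=x_{Y\cup\{p\}}$. By (2), this is a unit vector in the range of $Q_p(Y)$ whenever $1\le|Y\setminus\{p\}|\le n-2$. Moreover,
$$t\sum_p\mathbb E\langle y_p,F_py_p\rangle=\mathbb E\sum_{p\in Y}\langle x_Y,F_px_Y\rangle\le1.$$
By (9), the sum in (H3) is at least $n\big(1-(1-t)^{n-1}-t^{n-1}\big)-1/t$. This is $(1-o(1))n$, uniformly in $t\in[t_0,t_1]$. Now apply (8). ∎

## 5. Immersions with Distortion

Linear spans are unstable under perturbation, so the projections of Section 4 cannot be used for $\varepsilon$-immersions. We use instead the inequality $\operatorname{rank}\Gamma\ge(\operatorname{tr}\Gamma)^2/\operatorname{tr}\Gamma^2$, familiar from dimension reduction (Alon, 2003). We apply it to a covariance matrix of increments, after removing the directions attached to the leaf being added.

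*Proof of Theorem 3.3.* We begin with the upper bound. For $1\le s\le M$ and $0<\varepsilon<1$, there is a linear map from $\mathbb R^M$ into dimension $O(\varepsilon^{-2}s\ln(eM/s))$ that preserves the squared norm of every $s$-sparse vector up to a factor $1\pm\varepsilon$ (Foucart and Rauhut, 2013, Theorem 9.2). The immersion of $\mathcal B_n$ in Section 4.1 sends each cell into a coordinate subspace of dimension less than $n$. Compose the two maps, with $s=n$ and $M=n\lfloor\log_2n\rfloor$. Together with Theorem 3.2, this proves the upper bound.

For the lower bound, let $I$ be an $\varepsilon$-immersion in $\mathbb R^D$. As in Lemma 2.2, it has the form $I=\sum c_Ax_A$. For $1\le|A|\le n-2$ and $p\notin A$, set
$$y(A,p)=\frac{x_{A\cup\{p\}}-x_A}{\sqrt{|A|}}\quad\text{for }\mathcal T_n,\qquad y(A,p)=x_{A\cup\{p\}}\quad\text{for }\mathcal B_n.$$

A *string* is a sequence $(p_0,\dots,p_j)$ of fewer than $n$ distinct leaves. Its vectors are $y(\{p_0,\dots,p_{a-1}\},p_a)$ for $1\le a\le j$. The vectors of any family of disjoint strings are the image of an orthonormal system in the span of one cell. Their Gram matrix is therefore within $\varepsilon$ of the identity in operator norm. In particular, their squared norms lie in $[\frac34,\frac54]$, and sums over such a family satisfy
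$$\sum_y\langle v,y\rangle^2\le2|v|^2\ \text{ for all }v\in\mathbb R^D,\qquad\sum_{y\ne v}\langle v,y\rangle^2\le\varepsilon^2\ \text{ for }v\text{ in the family}.\tag{10}$$

Let $m=\lfloor n^{1/5}\rfloor$ and $H=\sum_{a=1}^m1/a\sim\frac15\ln n$. Define
$$L_q=\sum_{b=1}^m\frac1b\,\mathbb E\big[y(B,q)y(B,q)^\top\big],\qquad\Gamma=\sum_qL_q,$$
where in the $b$-th term $B$ is a uniform $b$-subset of $[n]\setminus\{q\}$. Let $\Pi_q$ be the spectral projection of $L_q$ for the eigenvalues greater than $1$. Put
$$L_q^\circ=L_q(\mathrm{Id}-\Pi_q),\qquad\Gamma_\circ=\sum_qL_q^\circ.$$
Both $\Pi_q$ and $L_q^\circ$ are positive semidefinite, and both are bounded above by $\mathrm{Id}$ and by $L_q$. Below, $n$ is large and the $o(1)$ terms depend only on $n$.

*Step 1: strings avoiding a small set.* Let $|S|\le m+1$. Write $\mathbb E_b^S$ for the average over pairs $(B,q)$ with $|B|=b$, $q\notin B$ and $B\cup\{q\}\subseteq[n]\setminus S$. We claim that
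$$\sum_{b=1}^m\frac nb\,\mathbb E_b^S\langle v,y(B,q)\rangle^2\le\begin{cases}8|v|^2\ln n&\text{for every }v,\\[2pt]4\varepsilon^2\ln n&\text{if }v=y(A,p)\text{ and }S=A\cup\{p\}.\end{cases}\tag{11}$$

Group the terms into ranges $2^k\le b<2^{k+1}$. There are at most $\ln n$ ranges. For a given $k$, cut a random ordering of $[n]\setminus S$ into at least $n/2^{k+2}$ disjoint strings of $2^{k+1}$ leaves each. The $b$-th vector of each string has the law appearing in $\mathbb E_b^S$. The contribution of this range is therefore at most four times the expected sum of $\langle v,y\rangle^2$ over all vectors of these strings. Now apply (10), adding in the second case a string on $S$ that ends in $p$. This proves (11).

Taking $S=\emptyset$ gives $\|\Gamma\|\le8\ln n$. Since $\operatorname{tr}\Gamma\le2nH$, it follows that $\operatorname{tr}\Gamma^2=O(n\ln^2n)$.

*Step 2: a few random leaves are nearly orthogonal.* Let $S$ be a uniform random set of a fixed size at most $m+1$. Let $C_q$ stand for either $\Pi_q$ or $L_q^\circ$. Then
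$$\mathbb E\Big\|\sum_{q\in S}C_q\Big\|\le1+o(1).\tag{12}$$
Indeed, this norm equals that of the block matrix $(C_q^{1/2}C_r^{1/2})_{q,r\in S}$. The diagonal blocks have norm at most $1$. The off-diagonal part has squared Frobenius norm at most $\sum_{q\ne r\in S}\operatorname{tr}(L_qL_r)$. The expectation of this sum is at most $(m+1)^2\operatorname{tr}\Gamma^2/(n(n-1))=o(1)$.

*Step 3: the trace of $\Gamma_\circ$.* Fix $a\le m$. Let $(A,p)$ be uniform subject to $|A|=a$ and $p\notin A$, and put $S=A\cup\{p\}$. Given $S$, the leaf $p$ is uniform in $S$. By (12),
$$\mathbb E|\Pi_px_S|^2\le\frac{1+o(1)}{a+1}\max_{|S|=a+1}|x_S|^2.$$
For $\mathcal B_n$, the right side is at most $\frac58+o(1)$.

For $\mathcal T_n$ we have $|x_S|^2\le\frac54\binom{a+1}2$, so $a^{-1}\mathbb E|\Pi_px_S|^2\le\frac58+o(1)$. Conditioning on $A$ and using $\sum_p\Pi_p\preceq\Gamma$ also gives
$$a^{-1}\mathbb E|\Pi_px_A|^2\le\frac{m\|\Gamma\|}{n-m}=o(1).$$

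In both cases, $\mathbb E|\Pi_py(A,p)|^2\le\frac58+o(1)$, while $|y(A,p)|^2\ge\frac34$. Hence
$$\operatorname{tr}\Gamma_\circ=\sum_{a=1}^m\frac na\,\mathbb E\,\big|(\mathrm{Id}-\Pi_p)y(A,p)\big|^2\ge\frac{nH}9.\tag{13}$$

*Step 4: the trace of $\Gamma_\circ^2$.* Fix $v=y(A,p)$ with $|A|\le m$, and put $S=A\cup\{p\}$. Then
$$\langle v,\Gamma_\circ v\rangle\le2\Big\|\sum_{q\in S}L_q^\circ\Big\|+\sum_{b=1}^m\frac1b\sum_{q\notin S}\mathbb E\langle v,y(B,q)\rangle^2.$$
We split the double sum according to the value of $B\cap S$.

- The event $B\cap S=\emptyset$ contributes at most $4\varepsilon^2\ln n$, by (11).
- The event $|B\cap S|\ge2$ has probability $O(m^2b^2/n^2)$. It contributes $O(m^4/n)=o(1)$.
- For $r\in S$, the event $B\cap S=\{r\}$ has probability at most $b/(n-1)$, and there are at most $n-1$ choices of $q$. Its contribution is thus at most the expected sum of $\langle v,y\rangle^2$ along a string that starts at $r$ and continues with $m$ uniformly chosen leaves outside $S$. Since $(m+1)^2\le n$, the strings for different $r$ can be coupled to be disjoint. By (10), their total contribution is at most $2|v|^2\le4$.

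We now average over $(A,p)$ and use (12). Since $0\preceq\Gamma_\circ\preceq\Gamma$,
$$\operatorname{tr}\Gamma_\circ^2\le\operatorname{tr}(\Gamma\Gamma_\circ)=\sum_{a=1}^m\frac na\,\mathbb E\big\langle y(A,p),\Gamma_\circ\, y(A,p)\big\rangle\le nH\,(7+4\varepsilon^2\ln n).$$
Combining this with (13),
$$D\ge\frac{(\operatorname{tr}\Gamma_\circ)^2}{\operatorname{tr}\Gamma_\circ^2}\ge\frac{nH}{81\,(7+4\varepsilon^2\ln n)}\ge c\,n\min\{\ln n,\varepsilon^{-2}\}.\qquad∎$$

## 6. Discussion and Open Problems

Theorems 3.1 and 3.2 settle the order of the isometric dimension, but not its leading constant. For immersions, the bounds differ asymptotically by a factor $1/\ln2$ for $\mathcal B_n$ and by a factor just under $10$ for $\mathcal T_n$. We do not know whether injectivity changes the constant. The smallest undecided case for ultrametrics is $5\le D_{\rm imm}(\mathcal T_5)\le10$.

For fixed $\varepsilon$, Theorem 3.3 leaves $D_\varepsilon(\mathcal B_n)$ between the orders $n$ and $n\log\log n$. The upper bound relies on sparsity, which our embedding of $\mathcal T_n$ lacks. It remains open whether $D_\varepsilon(\mathcal T_n)=o(n\log n)$ for fixed $\varepsilon$.

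Finally, the embeddings preserve lengths of paths, so the chord between two embedded trees in different cells is only a lower bound on their intrinsic distance. It would be useful to know how closely the extrinsic $\phi$-means defined by these chords follow the intrinsic ones.
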